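# Adaptive Schedules on the Corruption Lattice Need Ancestral Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

On the corruption lattice of Tsui, Gu and Liu, every coordinate carries its own noise level, and every fixed path yields the data law, whether it is followed stochastically or deterministically. Confidence rules instead choose the path while decoding. We ask which samplers stay exact under such rules, given the exact denoiser and zero dependence cost. For every bounded law with dependent coordinates, exactly one member of the DDIM family does: the ancestral sampler, $\eta=1$. Under the deterministic sampler, the confidence rule can lower the probability of a string from $1/(d+1)$ to nearly $2^{-d}$. We also determine how close to ancestral a sampler must be. On $d$ binary tokens, for $1/d\le|1-\eta^2|\le1$, the worst-case squared Hellinger error has order $\min\{1,(1-\eta^2)^2d\log d\}$.

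## 1 Introduction

Tsui et al. (2026) describe diffusion, autoregression and their hybrids as monotone paths on a lattice of corruption levels. They charge a path for the dependence that its parallel steps discard, so a path that advances one coordinate per step costs nothing. Their framework includes a stochastic and a deterministic law for Gaussian noise. It also includes interior levels, and rules that select coordinates by confidence.

Recent decoders combine the last three ingredients: they follow a deterministic flow and let confident patches or tokens run ahead (Schusterbauer et al., 2026; Lee et al., 2026). Two facts might suggest that this is safe. On a fixed path, the amount of injected noise does not affect the output law. On the absorbing channel, revealing one token at a time in an adaptive order is exact.

Neither fact covers the combination, which Lee et al. (2026) treat as an approximation. We therefore ask when a path may depend on the sample being generated, and how large the error can otherwise be. Our contributions are:

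- We show that for all bounded dependent data, ancestral noise is the only member of the DDIM family that is exact under every rule. On arbitrary channels, we characterise the samplers whose law at each lattice point is independent of the rule (Section 3).
- We compute the bias of the confidence rule in closed form on an example, and show that the opposite rule can keep a sample invalid at arbitrarily low noise (Section 4).
- We prove matching bounds on the worst-case bias for binary tokens. The tolerance around $\eta=1$ has order $1/\sqrt{d\log d}$ (Section 5).

Appendix A reviews earlier work, and Appendices B–D contain the proofs.

## 2 Decoding Rules on the Corruption Lattice

Let the data law $\mu$ have bounded support in $\mathbb R^d$. We index the level of coordinate $i$ by its inverse noise variance $s_i\in[0,\infty]$, and write its noisy value $y_i$ as $\theta_i=s_iy_i$. The coordinate is fully corrupted at $s_i=0$, where $\theta_i=0$. It is *resolved* at $s_i=\infty$. The posterior at a state is

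$$
\mu_{s,\theta}(dx)\propto\exp\Big(\sum_{i:\,s_i<\infty}\big(\theta_ix_i-\tfrac12s_ix_i^2\big)\Big)\,\mu(dx\mid\text{resolved values}),
$$

and the exact denoiser returns its mean $m$.

### 2.1 One family of laws

Fix $\eta\ge0$ and put $\gamma=(1-\eta^2)/2$. The *$\eta$-sampler* advances coordinate $i$, with the others held fixed, by

$$
d\theta_i=\big[(1-\gamma)m_i+\gamma\,\theta_i/s_i\big]\,ds_i+\eta\,dW_i. \tag{1}
$$

This is the DDIM family (J. Song et al., 2021), integrated exactly. The stochastic and deterministic laws of Tsui et al. discretise $\eta=1$ and $\eta=0$ respectively.

Started from level zero, (1) means

$$
\theta_i(s)=G_i(s)+(1-\gamma)\int_0^s(s/u)^\gamma m_i(u)\,du, \tag{2}
$$

where $m_i(u)$ is the denoiser's output as coordinate $i$ passes level $u$. The noise paths are independent. They are $G_i(s)=\eta\int_0^s(s/u)^\gamma dW_i(u)$ for $\eta>0$, and $G_i(s)=\sqrt s\,\varepsilon_i$ with $\varepsilon_i$ standard normal for $\eta=0$. In both cases

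$$
\mathbb E\,G_i(s)G_i(u)=s\,(u/s)^\gamma\qquad(u\ge s).
$$

On a fixed path, for every $\eta$, the state has the law of the corrupted data. This is the usual Fokker–Planck computation (Y. Song et al., 2021; Karras et al., 2022), applied to one coordinate given the others. To start it at zero, start at level $\epsilon$ and note that the initial discrepancy $O(\epsilon)$ grows by a factor $O(\epsilon^{-1/2})$.

The resolved value is $\lim_{s\to\infty}y_i(s)$. The limit exists almost surely, because $s\,dy_i=(1-\gamma)(m_i-y_i)\,ds+\eta\,dW_i$ and $\mathbb E|m_i-y_i|\le s^{-1/2}$.

### 2.2 Paths chosen while decoding

**Definition 1 (Rule).** A rule $\pi$ fixes a finite grid of levels containing $0$ and $\infty$. At each step it selects one unresolved coordinate, as a measurable function of the states seen so far, and advances it to its next grid level. We write $\mu^\pi$ for the law of the finished sample. The rule is *exact* if $\mu^\pi=\mu$.

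A rule always follows one of finitely many fixed paths, so its output is well defined. It selects a coordinate before drawing the update, and it never discards a draw. Each step advances a single coordinate, so **every rule has zero dependence cost**.

## 3 Samplers That Are Exact under Every Rule

**Theorem 1 (Ancestral noise).** *Under the $\eta$-sampler, every rule is exact if and only if $\eta=1$ or $\mu$ is a product law. In all other cases, some rule that makes a single binary decision is inexact.*

At $\eta=1$ the posterior is a martingale, and deciding when to pause a coordinate cannot move its mean. For other $\eta$ the posterior has a drift. The drift averages to zero along a fixed path, but a rule can continue where it is positive and pause where it is negative.

The role of the ancestral sampler has a general explanation. Give each coordinate levels $0,\dots,K$, with no value at level $0$, the clean value at level $K$, and standard Borel value spaces. A *sampler* is now any family of Markov kernels that draw one coordinate's next value given the current state. Call it *invariant* if, for each lattice point, all rules that end at that point give the state the same law.

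**Theorem 2 (Invariant samplers).** *A sampler is invariant, with final law $\mu$, if and only if its kernels are almost surely the exact reverse conditionals of a process that draws $x\sim\mu$ and corrupts each $x_i$ by its own independent Markov chain.*

## 4 The Bias of Confidence Rules

From here on, coordinates are binary tokens, $x\in\{\pm1\}^d$. The *confidence rule* advances the unresolved coordinate with the largest $|m_i|$. Ties go to the smallest index. Let $\Phi$ be the standard normal distribution function.

**Theorem 3 (Most confident first).** *Let $\mu$ be uniform on the $d+1$ strings with at most one $-1$. Let $\eta=0$, and let $\sigma\in(0,\infty]$ be the first positive grid level. Under the confidence rule,*

$$
\mu^\pi(+1,\dots,+1)=\prod_{k=1}^d\frac{1+(k-1)\Phi(\sqrt\sigma)}{k+1}.
$$

Without interior levels, $\sigma=\infty$ and the product takes the correct value $1/(d+1)$. For $d\ge2$ any interior level lowers it, and it decreases to $2^{-d}$ as $\sigma\to0$. Refining the grid therefore increases the error.

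For $d=2$ the probability falls from $1/3$ towards $1/4$. On independent copies of this pair, the confidence rule acts on each copy separately. The total variation error then tends to one exponentially fast in the number of copies, for every fixed $\sigma<\infty$.

A decoder that stops at a small noise level and rounds can also leave the support.

**Proposition 1 (Least confident first).** *Let $\mu$ be uniform on $\{x\in\{\pm1\}^3:x_1x_2x_3=1\}$, and let $\eta=0$. Always advance the coordinate with the smallest $|m_i|$, until all levels are at least $S$. For every $S<\infty$ and $\epsilon>0$ there is a grid on which, with probability at least $1/2-\epsilon$, the final strings $\operatorname{sign}\theta$ and $\operatorname{sign}m$ coincide and violate the parity constraint.*

On a fixed path to such levels, $\operatorname{sign}\theta$ is invalid with probability at most $3e^{-S/2}$.

## 5 The Tolerance around Ancestral Noise

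We next ask whether a nearly ancestral sampler is nearly safe. Let $\mathrm H^2(p,q)=1-\sum_x\sqrt{p(x)q(x)}$ be the squared Hellinger distance, and define

$$
B_d(\eta)=\sup_{\mu,\pi}\mathrm H^2(\mu^\pi,\mu).
$$

The supremum runs over all laws on $\{\pm1\}^d$ and all rules, with any number of steps. Unless stated otherwise, $c$ and $C$ denote positive absolute constants.

**Theorem 4 (Sharp tolerance).** *Let $d\ge2$ and $\delta=|1-\eta^2|$. If $1/d\le\delta\le1$, then*

$$
c\min\{1,\delta^2d\log d\}\;\le\;B_d(\eta)\;\le\;C\min\{1,\delta^2d\log d\}.
$$

*For any sequence $\eta_d\in[0,\sqrt2]$, as $d\to\infty$,*

$$
B_d(\eta_d)\to0\iff\delta_d^2\,d\log d\to0,\qquad B_d(\eta_d)\to1\iff\delta_d^2\,d\log d\to\infty.
$$

Both equivalences also hold for total variation, which tends to $0$ or $1$ exactly when $\mathrm H$ does.

The two factors have separate sources. By pausing the coordinates whose noise points the wrong way, a rule pools $d$ small drifts into a bias of order $\delta\sqrt d$ on one token. It can then reuse the same coordinates at order $\log d$ noise scales, biasing a new token at each. The upper bound shows that no data law or rule does substantially more.

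The bias can be large even when the data have almost no dependence to discard.

**Proposition 2 (Bias at vanishing total correlation).** *Fix $\eta\in[0,\sqrt2]$ with $\eta\ne1$. There are laws on $n+1$ tokens with total correlation at most $n^{-1/3}$, and rules under which a token that is uniform in the data takes one fixed value with probability $1-o(1)$.*

On these laws a single fully parallel step is asymptotically exact, while a sequential rule of zero dependence cost has total variation error at least $1/2-o(1)$.

## 6 Conclusion

The amount of injected noise is a free choice on a fixed path of the corruption lattice. Exactness under all adaptive paths forces it to be ancestral. On binary tokens, vanishing worst-case error requires it to lie within $o(1/\sqrt{d\log d})$ of that value. The resulting bias is separate from dependence cost, denoiser error and discretisation error.

The quantitative bounds cover binary tokens only, and we do not identify their constants. We assume an exact denoiser throughout. With a trained model, a biased rule may still improve a quality metric, as guidance does.

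## A Related Work

### A.1 Fixed and adaptive schedules

Exactness along prescribed per-coordinate schedules appears in Tsui et al. (2026) and Papa et al. (2026), and for a family of noise strengths in Cheng (2026). Our results are consistent with these statements. Wewer et al. (2025), Schusterbauer et al. (2026) and Papa et al. (2026) test uncertainty-driven schedules empirically.

The closest work is Lee et al. (2026). They distinguish prescribed from state-adaptive schedules for a deterministic flow. They approximate a schedule-conditioned denoiser by the ordinary one, and show that the approximation is exact in the prescribed case. The observation that adaptivity needs separate treatment is theirs. To our knowledge, the characterisations and bounds above are new.

For masked decoding, the divergence of a deterministic adaptive policy is its accumulated total correlation (Ben-Hamu et al., 2025; Wen et al., 2026). Theorem 3 shows that this fails for the deterministic law once there is an interior level.

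Hayakawa et al. (2025) analyse a different bias, which comes from sampling tokens before choosing which to keep. Aithal et al. (2024) trace invalid samples to a smoothed learned score, whereas Proposition 1 uses the exact one.

### A.2 Tools and analogues

The variable $\theta$ and the posterior martingale come from stochastic localisation (Montanari, 2023). Theorem 1 is close in spirit to Dupire's (1994) observation that marginals and a martingale constraint determine a diffusion coefficient. Path dependence of deterministic flows with one clock per particle is known in Bohmian mechanics (Berndl et al., 1996).

We use three standard facts.

- **Innovations.** If $d\theta=b\,ds+\eta\,dW$ with bounded $b$, the same equation holds in the observed filtration, with a new Brownian motion and with $b$ replaced by its conditional mean (Liptser and Shiryaev, 2001).
- **Entropy bound.** If $v$ is adapted to a filtration in which $W$ is Brownian, the law of $W+\int v$ has relative entropy at most $\frac12\mathbb E\int v^2$ with respect to Wiener measure (Lehec, 2013).
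- **Ville's inequality.** A nonnegative supermartingale $Z$ satisfies $\mathbb P(\sup Z\ge\lambda)\le\mathbb EZ_0/\lambda$.

## B Exact Samplers

### Proof of Theorem 1 (Ancestral noise)

If $\mu$ is a product, each $m_i$ depends only on coordinate $i$. By (2), the output is then the same function of the noise paths under every rule.

If $\eta=1$, draw $x\sim\mu$ and set $\theta_i(s)=sx_i+W_i(s)$. Given these paths up to their current levels, the law of $x$ is $\mu_{s,\theta}$. By the innovations theorem, the next segment of any path solves (1). Running the rule on these paths therefore realises the sampler, and its output is $x$.

Now let $\gamma\ne0$ and suppose that $\mu$ is not a product. Choose $j$ and an indicator $f$ of the other coordinates that is not independent of $x_j$. Advance only coordinate $j$. Let $q_s$ be the density of $\theta_j(s)$, and let $M(s,\theta)$ be the posterior mean of $f$. The derivatives of $M$ are bounded, and $\partial_\theta M$ is the posterior covariance of $f$ and $x_j$.

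The function $M(1,\cdot)$ is not constant. Otherwise $\mathbb E[(f-\mathbb Ef)e^{\theta x_j-x_j^2/2}]=0$ for all $\theta$, and uniqueness of the Laplace transform gives $\mathbb E[f\mid x_j]=\mathbb Ef$.

Since $\partial_\theta\log q_s=m_j-\theta/s$, the space-time generator of (1) is

$$
\mathcal A_\gamma=\mathcal A_0-\gamma\,q_s^{-1}\partial_\theta\big(q_s\,\partial_\theta\,\cdot\big).
$$

We have $\mathcal A_0M=0$, because the posterior is a martingale at $\eta=1$. Write $M_t=M(t,\theta_j(t))$. Itô's formula and integration by parts give

$$
\frac{d}{dt}\Big|_{t=1+}\mathbb E\big[M_1(M_t-M_1)\big]=\gamma\int q_1\,(\partial_\theta M)^2\,d\theta\ne0.
$$

As $M_1=\int_0^1\mathbf 1\{M_1>r\}\,dr$, there are $t>1$ and $r$ with $\mathbb E[(M_t-M_1)\mathbf 1\{M_1>r\}]\ne0$.

Let the rule advance $j$ to level $1$, and on to $t$ if $M_1>r$. It then resolves the other coordinates in a fixed order, and finishes $j$ last. The other coordinates start from level zero, so they are drawn exactly from the posterior at which $j$ paused. Hence

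$$
\mathbb E_{\mu^\pi}f=\mathbb E_\mu f+\mathbb E\big[(M_t-M_1)\mathbf 1\{M_1>r\}\big]\ne\mathbb E_\mu f.\qquad\blacksquare
$$

### Proof of Theorem 2 (Invariant samplers)

Let $Y=(Y_{i,k})$ be the array of the values of all coordinates at all levels.

Suppose that $Y$ comes from independent corruption chains. Given the entries exposed so far, the law of the next entry in any row depends only on the current state. A rule can therefore be realised by drawing $Y$ once and exposing it. Its state at the lattice point $\ell$ is $(Y_{i,\ell_i})_i$, whichever path it took.

Conversely, suppose that the sampler is invariant. Follow a fixed path to $\ell$. Advance $i$ and then $j$ if the state lies in a set $A$, and use the opposite order otherwise. The resulting law does not depend on $A$, so the two-step kernels for the two orders agree almost surely.

Both new entries belong to the state after the two steps. Swapping adjacent steps therefore preserves the law of the whole array. Such swaps connect all fixed paths, so all fixed paths give $Y$ the same law.

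Now use a path that resolves $i$ first. Row $i$ is a Markov chain, and so is its reversal. Once the row is complete, the state holds only $x_i$. Row $i$ is therefore independent of all other rows given $x_i$. This holds for every $i$, so the law of $Y$ is $\mu(dx)\prod_iN_i(dY_{i,\cdot}\mid x_i)$, where each $N_i$ is a Markov corruption chain. Every kernel is used on some fixed path, and so is a conditional of this law. $\blacksquare$

## C Confidence Rules

### Proof of Theorem 3 (Most confident first)

Suppose that no coordinate has resolved to $-1$. An unresolved coordinate equals $-1$ with posterior probability

$$
p_i=\frac{e^{-2\theta_i}}{1+\sum_{j\text{ unresolved}}e^{-2\theta_j}}.
$$

Since $p_i+p_j<1$, the inequality $p_i<p_j$ implies $p_i<\min(p_j,1-p_j)$. The rule therefore advances the largest $\theta_i$.

Suppose that $k$ coordinates are unresolved, all at level zero. The selected one equals $+1$ with posterior probability $k/(k+1)$. Its first step has the exact marginal, so it ends at a positive $\theta$ with probability

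$$
\frac{k\,\Phi(\sqrt\sigma)+1-\Phi(\sqrt\sigma)}{k+1}. \tag{3}
$$

If $\theta>0$, then $m=\tanh(\theta+\frac12\log k)>0$ and $\theta$ increases. The coordinate stays selected and resolves to $+1$. This leaves the same situation with $k-1$ coordinates.

If $\theta<0$, we show that the output contains a $-1$. While two or more coordinates are unresolved, each step leaves untouched a coordinate with the smallest $\theta$, which is negative. So either some coordinate resolves to $-1$, or the last unresolved coordinate has $\theta<0$. In the second case its denoiser is $\tanh\theta<0$, and it resolves to $-1$.

Multiplying (3) over $k$ proves the formula. $\blacksquare$

### Proof of Proposition 1 (Least confident first)

Put $t_i=\tanh\theta_i$ and $b_i=|\theta_i|$. For $\{i,j,k\}=\{1,2,3\}$,

$$
m_i=\frac{t_i+t_jt_k}{1+t_1t_2t_3},\qquad m_i^2-m_j^2=\frac{(t_i^2-t_j^2)(1-t_k^2)}{(1+t_1t_2t_3)^2}.
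$$

The rule thus advances the smallest $b_i$. Its first three steps take the coordinates in order to the first grid level $\sigma$.

Let $g(b)=\operatorname{artanh}(\tanh^2b)=\frac12\log\cosh2b$. Then $b-g(b)$ is positive and increasing for $b>0$. Consider the condition

$$
\theta_1\theta_2\theta_3<0,\qquad\min_ib_i>g\big(\max_ib_i\big). \tag{4}
$$

Under (4), each $m_i$ has the sign of $\theta_i$, so the advancing coordinate satisfies $db_i/ds\ge b_i/(2s)$.

As $\sigma\to0$, the vector $\theta/\sqrt\sigma$ after three steps tends to a standard normal, and $g(b)\sim b^2$. The probability of (4) therefore tends to $1/2$. Fix $\sigma$ and then $\alpha>0$ so that, with probability at least $1/2-\epsilon$, condition (4) holds together with $\min_ib_i\ge\alpha$ and $\max_i|\varepsilon_i|\le1/\alpha$.

On this event, (1) and (2) bound $|d\theta_i/ds|$ uniformly over $s\ge\sigma$. Choose the mesh so that a step changes $\theta_i$ by less than $\Delta=\alpha-g(\alpha)$. Every $b\ge\alpha$ satisfies $g(b+\Delta)\le b$. Raising the smallest $b_i$ by less than $\Delta$ therefore preserves (4).

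It remains to check that a finite grid suffices. We have $b_i\ge\alpha\sqrt{s_i/\sigma}$, while a coordinate below level $S$ has $b_j\le\sqrt S/\alpha+S$. The rule advances the smallest $b_i$, so all levels stay bounded until it stops. $\blacksquare$

## D The Tolerance

For binary tokens, (2) gives $|\theta_i(s)-G_i(s)|\le s$. The posterior is proportional to $\mu(x)e^{\langle\theta,x\rangle}$ on strings that agree with the resolved values. Any posterior mean $V$ therefore satisfies $\partial_i^2V=-2m_i\,\partial_iV$. While coordinate $i$ advances, Itô's formula gives

$$
dV=\gamma\,(\theta_i/s_i+m_i)\,\partial_iV\,ds_i+\eta\,\partial_iV\,dW_i. \tag{5}
$$

Time runs through the steps in order, and continuously within each step.

### D.1 The upper bound

**Lemma 1.** *Let $0<|\gamma|\le1/8$ and $\mathcal E=C\gamma^2d\log(d/|\gamma|)$. For every law and rule,*

$$
\mathrm H(\mu^\pi,\mu)\le(1-e^{-\mathcal E})^{1/2}+C|\gamma|.
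$$

*Proof.* The path laws for different $\eta$ are mutually singular. We therefore compare the sampler with an exact process that has the same diffusion coefficient.

Put $u_0=\gamma^6/d^2$, $\lambda=d/\gamma^2$ and $S=C_0\log(d/|\gamma|)$. Take $C_0$ large, so that in particular $d\lambda e^{-S/2}\le|\gamma|$.

**The reference process.** Draw $x\sim\mu$. Let $\theta_i=G_i$ up to level $u_0$, and then let

$$
d\theta_i=\eta\,dW_i+\begin{cases}\eta^2x_i\,ds,&u_0<s<S,\\ \big[(1-\gamma)x_i+\gamma\theta_i/s\big]\,ds,&s\ge S.\end{cases}
$$

For $s\ge S$ the solution is

$$
\theta_i(s)=sx_i+(s/S)^\gamma\big(\theta_i(S)-Sx_i\big)+\eta\int_S^s(s/u)^\gamma\,dW_i. \tag{6}
$$

Hence $\theta_i/s\to x_i$, and the rule run on these paths outputs $x$.

Let $J=\{j:s_j\ge S\}$. Work in the filtration of the exposed paths together with $x_J$. In this filtration the posterior is $\rho(x')\propto\mu(x')\prod_jL_j(x'_j)$, where

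$$
L_j(x'_j)=\begin{cases}\exp\big(x'_j[\theta_j(s_j)-\theta_j(s_j\wedge u_0)]\big),&j\notin J,\\ \mathbf 1\{x'_j=x_j\},&j\in J.\end{cases}
$$

Write $\tilde m$ for its mean. We keep $m$ for the sampler's denoiser evaluated at the current state.

**Comparing the posteriors.** For a nonempty set $D$ of coordinates, define

$$
Z_D=\frac{\sum_{x':\,x'_D=-x_D}\mu(x')\prod_{j\notin D}L_j(x'_j)}{\sum_{x':\,x'_D=x_D}\mu(x')\prod_{j\notin D}L_j(x'_j)}.
$$

Each of the following events fails with probability at most $C\gamma^2$.

1. *$\sum_j\sup_{s\le u_0}|\theta_j(s)|\le|\gamma|$.* Doob's inequality on dyadic intervals gives $\mathbb E\sup_{s\le u_0}|G_j|\le C\sqrt{u_0}$. Now apply Markov's inequality.

2. *$x_j\theta_j(s)\ge s/4$ for all $j$ and all $s\ge S$.* Since $\eta^2\ge3/4$, we have $x_j\theta_j(S)\ge S/2$ except with probability $e^{-cS}$. On $[2^kS,2^{k+1}S]$, the last term of (6) exceeds $s/4$ in absolute value with probability at most $2e^{-c2^kS}$. Sum over $k$ and $j$.

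3. *$Z_D\le\lambda^{|D|}$ for all $D$ and at all times.* Condition on $x_D$ and on the entire paths in $D$. Then $Z_D$ is the prior odds of $-x_D$ against $x_D$, multiplied by the likelihood ratio of the remaining observations. It is a nonnegative supermartingale whose initial value has expectation at most one. Ville's inequality and a union bound give failure probability at most $(1+1/\lambda)^d-1$.

Suppose that all three events hold. For $D\subseteq J$, consider the strings whose set of disagreements with $x$ inside $J$ is exactly $D$. Their mass under the sampler's posterior is at most

$$
e^{2|\gamma|}\,Z_D\prod_{j\in D}e^{-s_j/2}\le C\prod_{j\in D}\lambda e^{-s_j/2}.
$$

Conditioned on agreement inside $J$, that posterior is within a factor $e^{\pm2|\gamma|}$ of $\rho$. Summing over $D$ shows that at all times

$$
|m_i-\tilde m_i|\le C|\gamma|\ \text{ for all }i,\qquad|m_i-x_i|\le C\lambda e^{-s_i/2}\ \text{ for }i\in J. \tag{7}
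$$

**Comparing the paths.** Let $\tau$ be the first time that (7) fails. This is a stopping time. Follow the reference process until $\tau$ and the sampler afterwards, and let $\nu$ be the output law. Then $\mathrm H^2(\nu,\mu)\le\mathrm{TV}(\nu,\mu)\le C\gamma^2$.

By the innovations theorem, before $\tau$ the reference drift minus the drift in (1) equals

$$
\begin{cases}-(1-\gamma)m_i,&s\le u_0,\\ \eta^2(\tilde m_i-m_i)-\gamma(m_i+\theta_i/s),&u_0<s<S,\\ (1-\gamma)(x_i-m_i),&s\ge S.\end{cases}
$$

In the middle range, $\mathbb E(\theta_i/s)^2\le C(1+1/s)$. By (7), the expected integral of the squared difference, summed over coordinates, is at most

$$
Cd\big[u_0+\gamma^2\big(S+\log(S/u_0)\big)+\lambda^2e^{-S}\big]\le C\gamma^2d\log(d/|\gamma|).
$$

Apply the entropy bound to each step. The chain rule and data processing then give $D_{\mathrm{KL}}(\nu\,\|\,\mu^\pi)\le2\mathcal E$. By Jensen's inequality, $1-\mathrm H^2(\nu,\mu^\pi)\ge e^{-\mathcal E}$. The triangle inequality for $\mathrm H$ finishes the proof. $\blacksquare$

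### D.2 One noise scale

**Lemma 2.** *Let $0<|\gamma|\le1/2$, and let $\theta^0$ solve (2) for a single uniform token. Put $T=2$ if $\theta^0(1)>0$, and $T=1$ otherwise. Then $\beta=\mathbb E\tanh\theta^0(T)$ satisfies $\beta/\gamma\ge c$. Consequently $B_2(\eta)\ge c\gamma^2$.*

*Proof.* By (5),

$$
\beta=\gamma\int_1^2\mathbb E\big[g_u(\theta^0(u));\ \theta^0(1)>0\big]\,du,\qquad g_u(\theta)=(\theta/u+\tanh\theta)\operatorname{sech}^2\theta.
$$

The function $g_u$ is odd, and positive for $\theta>0$. Paths that hit zero during $[1,u]$ contribute nothing, by symmetry and the strong Markov property. All other paths contribute positively.

With probability at least $c$, uniformly in $\eta$, the path $G$ stays in $[3,10]$ on $[1,2]$. Then $\theta^0$ stays in $[1,12]$, where $g_u\ge c$. This proves the first claim.

For the second, take two equal uniform tokens. Advance the first to level $T$ and then resolve the second. Its output mean is $\beta$, while its mean in the data is zero. $\blacksquare$

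**Proof of Proposition 2 (Bias at vanishing total correlation).** Let $\xi$ be a uniform token. Given $\xi$, let $x_1,\dots,x_n$ be independent with mean $w\xi$, where $w=n^{-2/3}$. The total correlation is $\sum_iI(x_i;\xi)\le nw^2$.

Advance each $x_i$ as in Lemma 2, and then resolve $\xi$. Throughout, $m_i=\tanh\theta_i+O(w)$. Gronwall's inequality applied to (2) gives $|\theta_i-\theta_i^0|\le Cw$, where the $\theta_i^0$ are independent copies of $\theta^0$. The two stopping decisions differ only if $|\theta_i^0(1)|\le Cw$, which has probability $O(w)$.

Hence $n^{-1}\sum_i\tanh\theta_i\to\beta$ in probability. The posterior log-odds of $\xi$ are

$$
\sum_i\log\frac{1+w\tanh\theta_i}{1-w\tanh\theta_i}=2wn\big(\beta+o_{\mathbb P}(1)\big),
$$

which diverge with the sign of $\gamma$. $\blacksquare$

### D.3 Logarithmically many noise scales

**Lemma 3.** *There is an $n_0\ge64$ such that $B_{2n}(\eta)\ge c\min\{1,\gamma^2n\log n\}$ whenever $n\ge n_0$ and $|\gamma|\le n^{-1/2}$.*

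*Proof.* We use constants $a\le1$ and $R\ge10$, to be fixed below. Until then, implied constants depend on neither. Put

$$
w_k=R^{-k},\qquad\sigma_k=\frac{a}{nw_k^2},\qquad k=1,\dots,K,
$$

where $K$ is the largest index with $\sigma_K\le n^{-1/2}$.

**The law and the rule.** The data contain independent uniform tokens $\xi_1,\zeta_1,\dots,\xi_K,\zeta_K$. Given these, the tokens $x_1,\dots,x_n$ are independent with mean $U=\sum_kw_k\xi_k\zeta_k$. In phase $k$ the rule does the following:

1. Advance every $x_i$ to level $\sigma_k$.
2. Resolve $\zeta_k$.
3. Advance to level $2\sigma_k$ each $x_i$ with $\zeta_k\theta_i>0$.
4. Resolve $\xi_k$.

After phase $K$ it resolves the $x_i$.

Write $t_i=\tanh\theta_i$. The likelihood of the tokens $\xi,\zeta$ is $\prod_i(1+t_iU)$. Given these tokens, $x_i$ has posterior mean

$$
\psi_i(U)=\frac{t_i+U}{1+t_iU}=U+O(|t_i|),\qquad\psi_i'(U)=1+O(|t_i|).
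$$

Fix $k$, abbreviate $w=w_k$ and $\sigma=\sigma_k$, and let $V$ be the posterior mean of $\xi_k$.

Before stage 2, the likelihood involves $\xi_k$ and $\zeta_k$ only through their product. Thus $\zeta_k$ is drawn uniformly, independently of the past and of $G_1,\dots,G_n$. The value of $V$ just after this draw has conditional mean zero.

During stage 3, the later terms of $U$ sum to $O(w/R)$. Therefore

$$
\partial_iV=\operatorname{Cov}\big(\xi_k,\psi_i(U)\big)=\zeta_kw\,(1-V^2)\big(1+O(1/R+|t_i|)\big). \tag{8}
$$

By (5), the variables $\xi_k-D_k$ are martingale differences, where

$$
D_k=\gamma\sum_i\mathbf 1\{\zeta_k\theta_i(\sigma)>0\}\int_\sigma^{2\sigma}(\theta_i/u+m_i)\,\partial_iV\,du. \tag{9}
$$

Minkowski's inequality gives $\|D_k\|_2\le C|\gamma|nw\sqrt\sigma=C|\gamma|\sqrt{an}$. The same bound holds with absolute values inside the integrals.

**The token $\xi_k$ stays uncertain.** We show that $\mathbb E\sup|V|\le C\sqrt a$, where the supremum is over stage 3.

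Let $U_0=\sum_{j<k}w_j\xi_j\zeta_j$, with the resolved values, and put $\sigma_0=0$. When $x_i$ passes a level in $(2\sigma_{j-1},2\sigma_j]$ with $j\le k$, the phases before $j$ are complete. At that time $m_i=U_0+O(w_j+|\theta_i|)$. Also,

$$
\sum_{j\le k}\sigma^\gamma\sigma_j^{1-\gamma}w_j=\sigma w\sum_{j\le k}R^{(j-k)(1-2\gamma)}\le C\sigma w.
$$

So (2) gives

$$
\theta_i(\sigma)=G_i(\sigma)+\sigma U_0+O(\sigma w)+O_{L^1}(\sigma^{3/2}).
$$

At the end of stage 1, the likelihood is proportional to $\prod_i(1+\tilde t_i(U-U_0))$, where

$$
\begin{aligned}
\tilde t_i=\frac{t_i}{1+t_iU_0}&=\theta_i-U_0\theta_i^2+O(|\theta_i|^3)\\
&=G_i(\sigma)-U_0\big(G_i(\sigma)^2-\sigma\big)+O_{L^1}(\sigma w+\sigma^{3/2}).
\end{aligned}
$$

The $G_i(\sigma)$ are independent $N(0,\sigma)$ variables, and $U_0$ is bounded and common to all $i$. Using $n\sigma w^2=a$ and $\sigma\le n^{-1/2}$, we obtain

$$
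w\,\mathbb E\Big|\sum_i\tilde t_i\Big|\le Cw\big(\sqrt{n\sigma}+n\sigma w+n\sigma^{3/2}\big)\le C\sqrt a,\qquad w^2\,\mathbb E\sum_i\tilde t_i^{\,2}\le Ca.
$$

Since $|U-U_0|\le2w$, the oscillation of the log-likelihood over the unresolved tokens has expectation at most $C\sqrt a$. Thus $\mathbb E|V|\le C\sqrt a$ at the start of stage 3.

Within the stage, the drift in (5) contributes at most $C|\gamma|\sqrt{an}\le C\sqrt a$ in expectation. The martingale part has variance at most $Cn\sigma w^2=Ca$. Doob's inequality proves the claim.

**The bias of one phase.** Make three replacements in (9).

- Replace $\theta_i/u+m_i$ by $G_i(u)/u$. They differ by at most $2$.
- Replace $\partial_iV$ by $\zeta_kw$. By (8) and the claim, the relative error in $L^2$ is $O(a^{1/4}+1/R+\sqrt\sigma)$.
- Replace the indicator by $\mathbf 1\{\zeta_kG_i(\sigma)>0\}$. They differ with probability at most $\sqrt\sigma$.

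The covariance of $G_i$ gives

$$
\mathbb E\big[\zeta_kG_i(u);\ \zeta_kG_i(\sigma)>0\big]=(u/\sigma)^\gamma\sqrt{\sigma/(2\pi)}.
$$

Bounding the replacement errors by Cauchy–Schwarz yields

$$
\mathbb ED_k=\gamma\sqrt{an}\,\Big[\frac1{\sqrt{2\pi}}\int_1^2v^{\gamma-1}\,dv+O\big(a^{1/4}+R^{-1}+n^{-1/8}\big)\Big].
$$

The first term in brackets is at least $1/4$, since $|\gamma|\le1/8$. Fix $a$ small, $R$ large and then $n_0$ large, so that the bracket is at least $1/8$, $K\ge c\log n$, and $2K\le n$. Pad the law to $2n$ coordinates with independent tokens.

**Summing the phases.** Let $F=\sum_k\xi_k$. Under $\mu$ it has mean zero and variance $K$. Under $\mu^\pi$, the martingale decomposition gives

$$
|\mathbb EF|\ge c|\gamma|\sqrt n\,K,\qquad\mathbb EF^2\le C(K+\gamma^2nK^2).
$$

For any laws $p$ and $q$, Cauchy–Schwarz gives

$$
(\mathbb E_pF-\mathbb E_qF)^2\le4\,\mathrm H^2(p,q)\,(\mathbb E_pF^2+\mathbb E_qF^2).
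$$

Hence $\mathrm H^2(\mu^\pi,\mu)\ge c\min\{1,\gamma^2nK\}$. $\blacksquare$

### D.4 Proof of Theorem 4 (Sharp tolerance)

Recall that $\delta=2|\gamma|$, and put $t=\gamma^2d\log d$. By Theorem 1 we may assume $\gamma\ne0$. Padding with independent tokens shows that $B_d$ is nondecreasing in $d$.

**Lower bound.** Take $n=\min\{\lfloor d/2\rfloor,\lfloor\gamma^{-2}\rfloor\}$. If $n\ge n_0$, Lemma 3 gives $B_d\ge c\min\{1,t\}$. Otherwise $d$ is bounded or $|\gamma|$ is bounded below, and Lemma 2 gives the same inequality. This bound holds for all $\delta\le1$.

**Upper bound.** For $|\gamma|>1/8$ the bound is trivial. For $1/(2d)\le|\gamma|\le1/8$, Lemma 1 applies with $\mathcal E\le Ct$. For smaller $|\gamma|$, it applies with $\mathcal E\le C(\log d)/d$.

These bounds prove the two-sided estimate and the first equivalence. Lemma 1 also keeps $B_d$ away from one, for large $d$, along any subsequence on which $t$ is bounded.

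**Convergence to one.** Suppose that $t\to\infty$. Split the coordinates into $b=\lfloor t^{1/3}\rfloor$ blocks of size $d'=\lfloor d/b\rfloor$. For large $d$ we have $b\le\sqrt d$, so $\gamma^2d'\log d'\ge ct/b\ge1$. The lower bound provides a law and a rule on each block with $\mathrm H^2\ge c$.

Take the blocks independent and decode them in turn. The quantity $1-\mathrm H^2$ multiplies over blocks, so $B_d\ge1-(1-c)^b\to1$. $\blacksquare$
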